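\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}

\title{Class Separation of PIFA Embeddings by a Single Variance Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregating features over neighborhoods is a basic operation in graph learning. One version of it, Positive Instance Feature Aggregation (PIFA), adds up the features of the neighbors of a node and rescales the sum to unit length. \citet{chien2022} showed that in the contextual stochastic block model, PIFA turns features of constant effect size into embeddings of diverging effect size. However, their proof has to estimate the \emph{random norm} of the sum, which takes two concentration inequalities, two union bounds and several asymptotic expansions. We give a short proof that avoids this estimate. It uses only elementary properties of the variance and the triangle inequality. The proof recovers the full theorem and strengthens it: the conditioning on a high-probability event may be dropped, the feature dimension is unrestricted, and the density condition $p,q=\omega(\sqrt{\log n/n})$ is relaxed to $p+q=\omega(1/n)$.
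\end{abstract}

\section{Introduction}
Many learning problems come with both a graph and attributes on its nodes, and good node representations draw on the two together. The GIANT framework of \citet{chien2022} does so by training a language model to predict the neighborhood of each node from its text. To make the prediction task tractable, the nodes are first clustered according to their PIFA embeddings.

The main theorem of that paper (Theorem~4.4 there) explains this choice in the contextual stochastic block model (cSBM). It concerns the \emph{effect size}, which compares the distance between two class centroids with the spread around them. The effect size is $\Theta(1)$ for the input features and, conditioned on a high-probability event, $\omega(1)$ for the PIFA embeddings.

The difficulty is that PIFA divides a random vector by its own norm. The original proof applies Hoeffding's inequality to $2n$ neighbor counts and a Gaussian tail bound to $nd$ noise coordinates, takes a union bound over each family, and derives an asymptotic formula for the norm. It then substitutes this formula into the centroid distance and into the spread. We are not aware of any other proof of the theorem.

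We observe that the effect size depends on two moments only, so it suffices to control the embeddings in mean square. For this purpose the norm need not be estimated: moving a point to the unit sphere at most doubles its distance from any given unit vector. This leads to two contributions.

\textbf{1.} We prove the full theorem from one variance bound. The proof has no tail bounds, union bounds or coordinatewise estimates, and it treats homophilic and heterophilic graphs together.

\textbf{2.} The same argument gives an explicit lower bound on the effect size, of the order of the square root of the expected degree. It holds in every dimension, and conditionally on \emph{every} event whose probability is bounded away from zero.

The proof is given in full in Appendix~\ref{app:main}.

\section{Background and related work}
\textbf{General notation.} Matrices are bold capitals, $\bX_i$ is row $i$ of $\bX$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbf{1}$ for the all-ones vector and $\mathbf{I}$ for the identity. For a random vector $\mathbf{x}$, we set $\Var(\mathbf{x})=\E\|\mathbf{x}-\E\mathbf{x}\|^2$. The symbols $\E_B$ and $\Var_B$ denote the mean and variance conditioned on an event $B$. Asymptotic notation refers to $n\to\infty$.

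\textbf{Graph convolution in the cSBM.} The cSBM \citep{deshpande2018} is a common model for studying neighborhood aggregation. \citet{baranwal2021}, whose analysis inspired that of \citet{chien2022}, showed that degree-normalized convolution improves the threshold for linear separability by roughly the square root of the expected degree. \citet{wu2023} tracked a ratio of mean gap to standard deviation through repeated convolutions. \citet{vinas2024} used moment methods to find the sharp order of a similar ratio for the unnormalized features $\bA^k\bX$. The square-root gain is therefore well known, and our first step is an elementary one-hop version of these calculations. The aggregations in these results are linear in $\bX$, which PIFA is not.

\textbf{Normalization to unit length.} The factor-two bound for normalized vectors is classical. It goes back to \citet{massera1958}; see also \citet{dunkl1964}. In block models, \citet{lei2015} used it to handle row-normalized eigenvectors in spectral clustering. We borrow this device and include its one-line proof. Our contribution is to apply it in mean square to PIFA, where it removes the need for a concentration argument.

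\section{Methods}
Consider a graph on $[n]=\{1,\ldots,n\}$ with adjacency matrix $\bA$ and node features $\bX\in\mathbb{R}^{n\times d}$. PIFA comes from extreme multi-label classification \citep{chang2020,yu2022}. When the labels of a node are its neighbors, it produces the embeddings
\begin{equation}
\bZ_i=\frac{\bv_i}{\|\bv_i\|},\qquad\text{where }\bv_i=\sum_{k=1}^n\bA_{ik}\bX_k .
\end{equation}
If $\bv_i=\mathbf{0}$, as happens at an isolated node, $\bZ_i$ may be any vector of norm at most one. Our results hold for every such convention.

\textbf{Deterministic versus random normalization.} We compare $\bZ_i$ with $\bw_i=\bv_i/\|\E\bv_i\|$, whose denominator is not random. In the cSBM, $\bw_i$ is a sum of independent vectors, so its variance is easy to bound. Its mean is a unit vector, and no unit vector is closer to $\bw_i$ than $\bZ_i$ is. The variance of $\bw_i$ thus also controls the error made in replacing $\bZ_i$ by $\bw_i$.

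\section{Theoretical analysis}
We use the model, the assumption and the definition of \citet{chien2022}.

\textit{Description of the cSBM.} Fixed labels $y_i\in\{0,1\}$ divide the nodes into two classes of size $n/2$. Put $s_i=(-1)^{y_i}$, and let $\bu=\mathbf{1}/\sqrt{d}$, a unit vector in $\mathbb{R}^d$. The features are $\bX_i\sim N(s_ir\bu,\frac{\sigma^2}{d}\mathbf{I})$ with $r,\sigma>0$. The graph is undirected and has no self-loops. Two nodes are adjacent with probability $p$ if their labels agree, and with probability $q\neq p$ otherwise. All edges and features are mutually independent.

\begin{assumption}\label{ass}
The parameters satisfy $p,q=\omega\big(\sqrt{\log n/n}\big)$, $\frac{|p-q|}{p+q}=\Theta(1)$, $d=o(n)$ and $r,\sigma=\Theta(1)$.
\end{assumption}

\begin{definition}
Let $\bY$ be a random matrix of node representations, and let $i,j$ be any nodes with $y_i\neq y_j$. The effect size of $\bY$ conditioned on an event $B$ is
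\begin{equation}
\ES_B(\bY)=\frac{\|\E_B\bY_i-\E_B\bY_j\|}{\sqrt{\Var_B(\bY_i)}+\sqrt{\Var_B(\bY_j)}} .
\end{equation}
We omit $B$ when it is the whole sample space. A positive number divided by zero is read as $+\infty$.
\end{definition}

\textit{Theoretical results.} Our bound is expressed through
\begin{equation}\label{eq:param}
D=\frac{n(p+q)}{2},\qquad \gamma=\frac{|p-q|}{p+q},\qquad \varepsilon=\frac{4}{\gamma}\sqrt{\frac{1+\sigma^2/r^2}{D}} .
\end{equation}
Here $D$ is within one of the expected degree.

\begin{theorem}\label{thm:main}
In the cSBM, $\ES(\bX)=r/\sigma$, and every event $B$ with $\Prob(B)>\varepsilon^2$ satisfies
\begin{equation}\label{eq:main}
\ES_B(\bZ)\ \geq\ \frac{\sqrt{\Prob(B)}}{\varepsilon}-1 .
\end{equation}
In particular, under Assumption~\ref{ass} we have $\ES(\bX)=\Theta(1)$, while $\ES_B(\bZ)=\omega(1)$ for every event $B$ of probability $1-O(n^{-c})$ with $c>0$ constant, including the whole sample space.
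\end{theorem}

The last sentence contains Theorem~4.4 of \citet{chien2022}, which asserts the conclusion for one such event. The bound \eqref{eq:main} does not involve $d$. For $\gamma,r,\sigma=\Theta(1)$, it gives $\ES(\bZ)=\Omega(\sqrt{D})$ whenever $D\to\infty$, however slowly. Gaussianity is not needed either, since the proof uses only the means and variances of the features.

The original argument also shows along the way that all $n$ embeddings are simultaneously close to their class directions. This is not part of the theorem, and our proof of the theorem does not use it. For completeness, we recover it by combining the normalization step with tail bounds like those of \citet{chien2022}.

\begin{proposition}\label{prop:uniform}
In the cSBM under Assumption~\ref{ass}, with probability at least $1-4/n$,
\[
\max_{i\in[n]}\|\bZ_i-\operatorname{sign}(p-q)\,s_i\bu\|=O\big(\sqrt{n\log n}/D\big)=o(1).
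\]
\end{proposition}

\appendix
\section*{Appendix}

\section{Conclusions}
PIFA separates the classes of a cSBM because the standard deviation of a neighborhood sum is small relative to the norm of its mean, and normalization at most doubles the relative error. These two facts prove the theorem of \citet{chien2022} with an explicit rate, and extend it to all dimensions and all diverging expected degrees.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The features have means $\pm r\bu$ and variance $\sigma^2$, so $\ES(\bX)=2r/(2\sigma)=r/\sigma$. Now fix an event $B$ with $\Prob(B)>\varepsilon^2$.

\textbf{The sum.} Node $i$ has $\frac n2-1$ potential neighbors in its own class and $\frac n2$ in the other. The summands $\bA_{ik}\bX_k$ of $\bv_i$ are independent, so their variances add. Therefore
\begin{equation}\label{eq:moments}
\E\bv_i=\Big(\frac{n(p-q)}{2}-p\Big)s_ir\bu,
\qquad
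\Var(\bv_i)\leq\sum_{k}\E\|\bA_{ik}\bX_k\|^2\leq D(r^2+\sigma^2).
\end{equation}
The norm $m=\|\E\bv_i\|$ is the same for all nodes. Since $\varepsilon<1$, we have $\gamma D\geq\gamma^2D>16$, and hence $m\geq r(\gamma D-1)\geq r\gamma D/2$. Put $\bw_i=\bv_i/m$ and $\be_i=\E\bw_i$. By \eqref{eq:param} and \eqref{eq:moments}, the $\be_i$ are unit vectors, opposite for the two classes, and $\E\|\bw_i-\be_i\|^2\leq\varepsilon^2/4$.

\textbf{The normalization.} From $\bw_i=\|\bw_i\|\bZ_i$ and $\|\bZ_i\|\leq1=\|\be_i\|$, we get $\|\bZ_i-\bw_i\|\leq\big|1-\|\bw_i\|\big|\leq\|\be_i-\bw_i\|$. By the triangle inequality,
\begin{equation}\label{eq:norm}
\|\bZ_i-\be_i\|\leq2\|\bw_i-\be_i\|,
\qquad\text{and so}\qquad
\E\|\bZ_i-\be_i\|^2\leq\varepsilon^2 .
\end{equation}

\textbf{The effect size.} Let $\delta=\varepsilon/\sqrt{\Prob(B)}<1$. The bias--variance identity and \eqref{eq:norm} give
\begin{equation}
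\|\E_B\bZ_i-\be_i\|^2+\Var_B(\bZ_i)=\E_B\|\bZ_i-\be_i\|^2\leq\frac{\E\|\bZ_i-\be_i\|^2}{\Prob(B)}\leq\delta^2 .
\end{equation}
Thus the two centroids lie within $\delta$ of opposite unit vectors, and both standard deviations are at most $\delta$. It follows that $\ES_B(\bZ)\geq(2-2\delta)/(2\delta)=1/\delta-1$, which is \eqref{eq:main}.

Under Assumption~\ref{ass}, $D\to\infty$ and $\gamma,r,\sigma=\Theta(1)$, so $\varepsilon\to0$. If $\Prob(B)\to1$, then \eqref{eq:main} applies for all large $n$ and its right side diverges. \qed

\section{Proof of Proposition~\ref{prop:uniform}}
Take $n$ large enough that $\varepsilon<1$, and keep the notation of Appendix~\ref{app:main}. Since $n|p-q|/2=\gamma D>p$, \eqref{eq:moments} gives $\be_i=\operatorname{sign}(p-q)\,s_i\bu$. Write
\[
\bv_i-\E\bv_i=rS_i\bu+\bg_i,\qquad
S_i=\sum_k s_k(\bA_{ik}-\E\bA_{ik}),\qquad
\bg_i=\sum_k\bA_{ik}(\bX_k-\E\bX_k).
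\]
The inequality of \citet{hoeffding1963} states that a sum $S$ of $n$ independent centered variables, each confined to an interval of length one, satisfies $\Prob(|S|\geq t)\leq2e^{-2t^2/n}$ for $t>0$. Hence $|S_i|\leq\sqrt{n\log n}$ except with probability at most $2/n^2$.

Given $\bA$, the variable $\|\bg_i\|^2$ is distributed as $N_i\sigma^2Q$, where $N_i\leq n$ is the degree of node $i$ and $Q=\frac1d\sum_{l=1}^d\xi_l^2$ for independent standard Gaussians $\xi_l$. By convexity, $\E e^{Q/4}\leq\E e^{\xi_1^2/4}=\sqrt2$, so Markov's inequality gives $\Prob(Q>8\log n)\leq\sqrt2/n^2$. Hence $\|\bg_i\|\leq3\sigma\sqrt{n\log n}$ except with probability at most $2/n^2$.

With probability at least $1-4/n$, both bounds hold at every node. On that event, \eqref{eq:norm} and $m\geq r\gamma D/2$ yield
\[
\max_i\|\bZ_i-\be_i\|\leq\frac2m\max_i\|\bv_i-\E\bv_i\|\leq\frac{4(r+3\sigma)}{r\gamma}\cdot\frac{\sqrt{n\log n}}{D}.
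\]
The right side is $o(1)$ because Assumption~\ref{ass} gives $D=\omega(\sqrt{n\log n})$. \qed

\end{document}
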